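# Hidden Convexity Under Noise: A Threshold at Five Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiway spectral clustering can be carried out by maximizing a contrast function over the unit sphere. Voss, Belkin and Rademacher showed that, for perfectly separated clusters, the local maxima are exactly the cluster directions whenever the contrast $g$ makes $g(\sqrt t)$ strictly convex. We ask which contrasts keep this exact guarantee for the expected objective when the embedded points receive rotation-invariant noise of arbitrary size and unknown law.

We give a complete answer, and it depends on the number $k$ of clusters. For $k\ge5$, all of these contrasts keep the guarantee. For $2\le k\le4$, no bounded contrast does: suitable noise turns the cluster directions into the local *minima*. In general, $g$ withstands noise if and only if its spherical average in dimension $\min(k,5)$ is strictly bisubharmonic, and we determine the slowest growth that such a contrast can have. We deduce a polynomial-time recovery algorithm that needs neither moments nor separation, and consistent recovery for a Gaussian block model up to its spectral threshold.

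**keywords:** spectral clustering, basis recovery, spherical noise, bisubharmonic functions

## 1 Introduction

Spectral clustering embeds the vertices of a similarity graph in $\mathbb R^k$ using the bottom $k$ eigenvectors of a Laplacian, and then groups the embedded points. Voss, Belkin and Rademacher [11] recast the grouping as a basis recovery problem. For a graph with $k$ connected components, their approach rests on two facts.

1. *Hidden basis.* The embedded points $x_1,\dots,x_n$ lie on $k$ orthogonal rays, one per component, with directions $z_1,\dots,z_k$.
2. *Hidden convexity.* Call an even function $g$ *admissible* if $g(\sqrt t)$ is strictly convex. Then $\frac1n\sum_i g(u\cdot x_i)$ is strictly convex in the variables $(u\cdot z_j)^2$, and its local maxima on the unit sphere are exactly $\pm z_1,\dots,\pm z_k$.

Real embeddings form clouds around the rays. Perturbation theory treats the width of a cloud as an error, and applies only when that error is small. We ask instead whether the maxima can stay *exactly* in place, however wide the clouds are. We model the displacement of each point as a rotation-invariant random vector. Its law is unknown, may differ from point to point, and need not have any moments.

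Our main result characterizes the contrasts for which the expected objective never has a spurious maximum (Theorem 5). With at least five clusters, admissibility is the whole condition. With two, three or four clusters, a contrast must reach the growth rate $t^2\log t$, $t$ or $\log t$ respectively, and these rates are sharp. For an admissible contrast of slower growth and any graph, some noise makes the hidden convex function strictly concave (Theorem 6). In [11], boundedness of a contrast is suggested as a reason to expect robustness. In our model, bounded admissible contrasts withstand all noise laws when $k\ge5$, and each of them fails when $k\le4$.

The number five comes from an identity: $g$ is admissible precisely when its spherical average in $\mathbb R^5$ has a positive bi-Laplacian. Positivity survives convolution in $\mathbb R^5$, so noise that is rotation invariant in five or more dimensions does no harm.

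The closest earlier work is that of Belkin, Rademacher and Voss [3]. They prove recovery under arbitrary but small perturbations of the gradient, with an error proportional to the perturbation. Large Gaussian noise has been handled by exploiting the algebra of moments, cumulants and their generating functions, both for mixtures [7] and for independent component analysis [1, 9, 12]. Kalavasis et al. [8] learn heavy-tailed mixtures with arbitrary centers, provided the components are translates of a known law with slowly decaying Fourier transform. We need orthogonal rays, but we use a fixed contrast and place no condition on the radial laws of the noise.

We also note the sources of several ideas. Convexity in $t^2$ is used to study local optima in independent component analysis in [10]. Baernstein and Culverhouse [2] use bisubharmonicity to compare sums of spherical vectors as their squared radii vary, whereas we vary a deterministic shift. That densities convex in $t^2$ are marginals of five-dimensional spherical laws is implicit in the work of Williamson [13] and Eaton [6].

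Section 2 states the main results. Section 3 proves the characterization, and Section 4 treats fewer than five clusters and classifies the contrasts proposed in [11]. Section 5 gives the finite-sample algorithm. Section 6 applies the theory to a Laplacian perturbation that may exceed the spectral gap.

## 2 Basis Recovery Under Spherical Noise

*Notation.* Throughout, $k\ge2$. A *contrast* is a continuous even function $g:\mathbb R\to\mathbb R$, and $h(t):=g(\sqrt t)$ for $t\ge0$. A random vector is *spherical* if its law is invariant under orthogonal maps. We write $\theta_d$ for a uniform point of $\mathbb S^{d-1}$ and reserve $\omega$ for a uniform point of $\mathbb S^4$. Random variables introduced separately are independent. For a spherical $\xi$ with first coordinate $\xi^{(1)}$, put
$$g_\xi(a):=\mathbb E\,g(a+\xi^{(1)}),\qquad h_\xi(t):=g_\xi(\sqrt t).$$
The function $g_\xi$ is even. Local maxima are not required to be strict.

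### 2.1 The Noisy Embedding

**Construction 1.** Let $z_1,\dots,z_k$ be an orthonormal basis of $\mathbb R^k$, and let $S_1,\dots,S_k$ partition $\{1,\dots,n\}$ into nonempty sets. For $i\in S_j$ let $x_i=r_iz_j$ with $r_i>0$. Let $\xi_1,\dots,\xi_n$ be independent spherical vectors in $\mathbb R^k$. On $\mathbb S^{k-1}$ define
$$\widehat F_g(u):=\frac1n\sum_{i=1}^n g\big(u\cdot(x_i+\xi_i)\big),\qquad F_g(u):=\mathbb E\,\widehat F_g(u).$$
We require $\mathbb E\max_{|a|\le r_i+\|\xi_i\|}|g(a)|<\infty$, which is automatic if $g$ or the noise is bounded. The instance is *homogeneous* if the $\xi_i$ have a common law and $\sum_{i\in S_j}r_i^2$ does not depend on $j$.

We write $u_j=u\cdot z_j$. For a graph with $k$ components, each of the Laplacians $L$, $L_{\rm rw}$, $L_{\rm sym}$ gives points $x_i$ of this form, with $\sum_{i\in S_j}r_i^2=n$. For $L$ and $L_{\rm rw}$ one has $r_i=w_j^{-1/2}$ on $S_j$, where $w_j=|S_j|/n$ [11].

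Noise can erase the basis from the objective completely.

**Example 2.** Take a Laplacian embedding with $k=3$, the admissible contrast $g(t)=-|t|$, and noise $\xi=\rho\theta_3$ with $\rho\ge\max r_i$. Since $\xi^{(1)}$ is uniform on $[-\rho,\rho]$, we have $g_\xi(a)=-(\rho^2+a^2)/(2\rho)$ for $|a|\le\rho$. Hence $F_g$ is constant on the sphere.

**Definition 3.** A contrast is *stable in dimension $k$* if, in every instance of Construction 1, all local maxima of $F_g$ belong to $\{\pm z_1,\dots,\pm z_k\}$.

### 2.2 The Stable Contrasts

The *spherical average* of $g$ in dimension $d$ is the radial function
$$M_dg(y):=\mathbb E\,g(y\cdot\theta_d),\qquad y\in\mathbb R^d.$$
Let $\mathcal P_d$ be the set of smooth, compactly supported, radial probability densities on $\mathbb R^d$. Let $\Delta$ be the Euclidean Laplacian.

**Definition 4.** A continuous radial function $f$ on $\mathbb R^d$ is *bisubharmonic* if $\int f\,\Delta^2\varphi\ge0$ for all $\varphi\in\mathcal P_d$. It is *strictly* bisubharmonic if all these integrals are positive.

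By *deflation* we mean choosing $k$ vectors in turn, each a local maximizer among the unit vectors orthogonal to its predecessors.

**Theorem 5.** *Let $g$ be a contrast and $m=\min(k,5)$. The following are equivalent.*

*(a) $g$ is stable in dimension $k$.*

*(b) $h_{\rho\theta_k}$ is strictly convex on $[0,\infty)$ for every $\rho\ge0$.*

*(c) $M_mg$ is strictly bisubharmonic.*

*For $k\ge5$, they hold if and only if $g$ is admissible.*

*Whenever they hold, deflation applied to $F_g$ returns $z_1,\dots,z_k$ up to signs and order. In homogeneous instances, the local maxima of $F_g$ are exactly $\pm z_1,\dots,\pm z_k$.*

Below five clusters, stability forces growth. Put
$$\Lambda_2(t)=t^2\log t,\qquad \Lambda_3(t)=t,\qquad \Lambda_4(t)=\log t.$$

**Theorem 6.** *Let $k\in\{2,3,4\}$, and let $g$ be admissible with $g(t)=o(\Lambda_k(t))$ as $t\to\infty$. Take any Laplacian embedding of any graph with $k$ components. There is a bounded spherical noise law, common to all points, for which:*

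1. *the local minima of $F_g$ are exactly $\pm z_1,\dots,\pm z_k$;*
2. *$F_g$ has exactly $2^k$ local maxima, and all their coordinates $u_j$ are nonzero. For $L$ and $L_{\rm rw}$ they are the vectors $\sum_j\pm\sqrt{w_j}\,z_j$.*

*On the other hand, some contrast with $g(t)=O(\Lambda_k(t))$ is stable in dimension $k$.*

At the maxima $\sum_j\pm\sqrt{w_j}z_j$, every clean point has $|u\cdot x_i|=1$. The assignment rule of [11] compares these numbers, so it cannot distinguish any two clusters.

**Corollary 7.** *There is a contrast for which $F_g$ is defined and has no spurious local maximum, for all embeddings and all spherical noise laws, if and only if $k\ge5$.*

*Proof.* For $k\ge5$ take $e^{-t^2}$. Any such contrast is admissible, by Theorem 5(b) with $\rho=0$. If it were unbounded, convexity of $h$ would give $|g(t)|\to\infty$, and sufficiently heavy-tailed noise would make it nonintegrable. So it is bounded, which Theorem 6 excludes for $k\le4$. ∎

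These negative results concern the contrast method. They do not say that the basis is unidentifiable.

## 3 The Role of Dimension Five

### 3.1 Reduction to One Variable

Spherical noise only changes the contrast that each point sees. The convex maximization argument of [11] therefore applies, and we include it in the form we need.

**Lemma 8.** *In Construction 1,*
$$F_g(u)=\sum_{j=1}^kH_j(u_j^2),\qquad H_j(t):=\frac1n\sum_{i\in S_j}h_{\xi_i}(r_i^2t).\tag{1}$$
*Suppose that each $h_{\xi_i}$ is strictly convex on $[0,r_i^2]$. Then all local maxima of $F_g$ are among the $\pm z_j$, and deflation returns the basis. If the instance is homogeneous, every $\pm z_j$ is a strict local maximum.*

*Proof.* For unit $u$, the variable $u\cdot\xi_i$ has the law of $\xi_i^{(1)}$. This gives (1).

The map $u\mapsto(u_j^2)_j$ is a homeomorphism from each closed orthant of the sphere onto the probability simplex, and $F_g$ is invariant under sign changes. So local maxima of $F_g$ correspond to those of $\sum_jH_j(t_j)$ on the simplex. By strict convexity these are vertices. The same holds on every face, which proves the claim about deflation.

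In a homogeneous instance, the right derivatives $H_j'(0)\in[-\infty,\infty)$ coincide. They are smaller than $b:=H_1(1)-H_1(0)$. For $t$ near the first vertex and different from it,
$$\sum_{j>1}\big(H_j(t_j)-H_j(0)\big)<b(1-t_1)\le H_1(1)-H_1(t_1).$$
So that vertex is a strict local maximum, and likewise the others. ∎

### 3.2 The Curvature Identity

For $m\le5$, let $\pi:\mathbb R^5\to\mathbb R^m$ retain the first $m$ coordinates.

**Lemma 9.** *Let $g$ be a $C^4$ contrast. Then $h''$ extends continuously to $0$, and*
$$12\,h''(t)=\mathbb E\,g^{(4)}(\sqrt t\,\omega^{(1)}).\tag{2}$$
*If $\xi$ is bounded and spherical in $\mathbb R^m$, with $m\le5$, then*
$$12\,h_\xi''(t)=\mathbb E\,(\Delta^2M_mg)(\xi+\sqrt t\,\pi\omega).\tag{3}$$
*For $m=5$ we have $\Delta^2M_5g(y)=12h''(\|y\|^2)$, and hence*
$$h_\xi''(t)=\mathbb E\,h''\big(\|\xi+\sqrt t\,\omega\|^2\big).\tag{4}$$

*Proof.* The density of $\omega^{(1)}$ is $\frac34(1-s^2)$ on $[-1,1]$. For $a>0$, two integrations by parts give
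$$\frac34\int_{-1}^1(1-s^2)g^{(4)}(as)\,ds=\frac3{2a}\int_{-1}^1s\,g'''(as)\,ds=3\,\frac{ag''(a)-g'(a)}{a^3}=12h''(a^2).$$
This is (2). Applied to $g_\xi$, it gives $12h_\xi''(t)=\mathbb E\,g^{(4)}(Y^{(1)})$, where $Y=\xi+\sqrt t\,\pi\omega$.

The vector $Y$ is spherical in $\mathbb R^m$, so $Y^{(1)}$ has the law of $Y\cdot\theta_m$. Differentiating under the expectation gives $\Delta^2M_mg=M_m(g^{(4)})$, and (3) follows. Finally, (2) says that $M_5(g^{(4)})(y)=12h''(\|y\|^2)$. ∎

Formula (4) explains the positive result: the curvature after adding noise is an average of the original curvature. Since useful contrasts have corners, we also need weak versions of (3). Let $\mathcal Q$ be the set of smooth probability densities with compact support in $(0,\infty)$.

**Lemma 10.** *Let $g$ be any contrast, and let $\xi$ be bounded and spherical in $\mathbb R^m$, with $m\le5$.*

*(i) If $T$ has density $\chi\in\mathcal Q$, then $\xi+\sqrt T\,\pi\omega$ has a density $\varphi\in\mathcal P_m$, and*
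$$12\int h_\xi\,\chi''=\int M_mg\;\Delta^2\varphi.$$

*(ii) If $\xi$ has density $\varphi\in\mathcal P_m$, then $g_\xi$ is smooth, and*
$$12h_\xi''(0)=g_\xi^{(4)}(0)=\int M_mg\;\Delta^2\varphi.$$

*Proof.* The density of $\sqrt T\omega$ is proportional to $\chi(\|y\|^2)\|y\|^{-3}$, so it belongs to $\mathcal P_5$. Projecting and adding $\xi$ preserve smoothness, compact support and radial symmetry. In (ii), $g_\xi$ is the convolution of $g$ with a smooth compactly supported function.

For smooth $g$, both formulas follow from (2), (3) and integration by parts. Every term in them is continuous under uniform convergence of $g$ on a sufficiently large interval. Approximation by even polynomials finishes the proof. ∎

### 3.3 Proof of Theorem 5

**(b) implies (a) and the recovery statements.** Conditioning on $\|\xi_i\|$ expresses $h_{\xi_i}$ as an average of the functions $h_{\rho\theta_k}$. It is therefore strictly convex on $[0,r_i^2]$, and Lemma 8 applies.

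**(a) implies (b).** Suppose that $h_\xi$ is not strictly convex, where $\xi=\rho\theta_k$. On some interval its graph meets or exceeds the chord $\ell$ at an interior point. Then $h_\xi-\ell$ has a local maximum at some $t_0>0$.

Take $n=k$ and $r_i^2=kt_0$, with noise distributed as $\xi$. Then
$$F_g(u)=\ell(t_0)+\frac1k\sum_j(h_\xi-\ell)(kt_0u_j^2),$$
which has a local maximum at $k^{-1/2}\sum_jz_j$.

**(c) implies (b).** Let $\xi$ consist of the first $m$ coordinates of $\rho\theta_k$. Then $h_\xi=h_{\rho\theta_k}$. Lemma 10(i) gives $\int h_\xi\chi''>0$ for all $\chi\in\mathcal Q$, so $h_\xi$ is strictly convex (Fact 16).

**(b) implies (c) when $k\le4$.** Let $\xi$ have density $\varphi\in\mathcal P_k$. Then $h_\xi$ is convex, so $\int M_kg\,\Delta^2\varphi\ge0$ by Lemma 10(ii). Thus $M_kg$ is bisubharmonic.

For strictness, choose $\rho>\epsilon>0$ such that $\varphi$ is positive on the shell $\rho-\epsilon\le\|y\|\le\rho+\epsilon$. Let $T\le\epsilon^2$ have density $\chi\in\mathcal Q$, and let $\varphi_0$ be the density of $\rho\theta_k+\sqrt T\pi\omega$. It is supported in the shell, so $\varphi\ge c\varphi_0$ for some $c>0$. Bisubharmonicity and Lemma 10(i) give
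$$\int M_kg\,\Delta^2\varphi\ \ge\ c\int M_kg\,\Delta^2\varphi_0=12c\int h_{\rho\theta_k}\chi''>0.$$

**The case $k\ge5$.** Condition (b) with $\rho=0$ is admissibility, so it remains to show that admissibility implies (c).

On any compact interval $[0,R]$, the Bernstein polynomials of $h$ are convex and converge uniformly to $h$. The formula $\Delta^2M_5g(y)=12h''(\|y\|^2)$, applied to these polynomials, shows that $M_5g$ is bisubharmonic.

For strictness, repeat the shell argument with $\varphi_0$ the density of $\sqrt T\omega$, where now $|\sqrt T-\rho|\le\epsilon$. Lemma 10(i) with $\xi=0$ gives $\int M_5g\,\Delta^2\varphi_0=12\int h\chi''>0$. ∎

**Corollary 11.** *Stability in dimension $k$ implies stability in every higher dimension. For spherical Gaussian noise, the recovery statements of Theorem 5 hold for every admissible contrast and every $k\ge2$.*

*Proof.* The first $k$ coordinates of $\rho\theta_{k+1}$ form a spherical vector, so condition (b) passes from $k$ to $k+1$. A centered Gaussian variable is the first coordinate of a spherical vector in $\mathbb R^5$. For Gaussian $\xi$, the function $h_\xi$ is thus an average of the strictly convex functions $h_{\rho\theta_5}$, and Lemma 8 applies. ∎

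## 4 Contrasts for Fewer Than Five Clusters

### 4.1 Reversing the Hidden Convexity

The functions $\Lambda_k$ are, up to constants, the fundamental solutions of $\Delta^2$. They enter through the following Liouville-type lemma.

**Lemma 12.** *Let $k\in\{2,3,4\}$, and let $f$ be radial and bisubharmonic on $\mathbb R^k$ with $f(y)=o(\Lambda_k(\|y\|))$. Then $\int f\Delta^2\varphi=0$ for all $\varphi\in\mathcal P_k$.*

*Proof.* Fix a smooth radial $\psi\ge0$ that equals $1$ for $\|y\|\le1$ and vanishes for $\|y\|\ge2$. Write $\Delta^2\psi(y)=D(\|y\|)$, so that $D$ is supported in $[1,2]$. Put
$$I(\ell):=\int f\,\Delta^2[\psi(\cdot/\ell)]=\ell^{-4}\int f(y)D(\|y\|/\ell)\,dy.$$
Suppose that $\int f\Delta^2\varphi>0$ for some $\varphi$. For large $\ell$ we have $\psi(\cdot/\ell)\ge\varphi/\max\varphi$. Hence $I(\ell)\ge c>0$ for all $\ell\ge\ell_0$.

For $k=3$, this contradicts $|I(\ell)|\le C\ell^{-1}\max_{\|y\|\le2\ell}|f(y)|\to0$.

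For $k=2,4$, we average over scales:
$$c\log\frac R{\ell_0}\le\int_{\ell_0}^RI(\ell)\frac{d\ell}\ell=\int\frac{f(y)}{\|y\|^4}\int_{\|y\|/R}^{\|y\|/\ell_0}s^3D(s)\,ds\,dy.$$
The full integral $\int_0^\infty s^3D(s)\,ds$ is a multiple of $\int\|y\|^{4-k}\Delta^2\psi$. This vanishes, because $\|y\|^{4-k}$ is a polynomial of degree less than four.

The inner integral is therefore bounded, and it vanishes unless $\|y\|\in[\ell_0,2\ell_0]\cup[R,2R]$. So the right side is at most $C+CR^{k-4}\max_{\|y\|\le2R}|f(y)|=o(\log R)$, a contradiction. ∎

The lemma alone would give negative curvature at one point. We need a single noise law that makes it negative over the whole range of the data, and we find one by duality.

*Proof of Theorem 6.* Let $J=[0,\max_ir_i^2]$. We claim that some $\xi$ with density in $\mathcal P_k$ has $h_\xi''<0$ throughout $J$.

Suppose not. The restrictions $h_\xi''|_J$ form a convex subset of $C(J)$ that misses the open cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a random variable $T$ in $J$ such that $\mathbb E\,h_\xi''(T)\ge0$ for all these $\xi$.

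Put $\tilde g:=g_{\sqrt T\omega}$. If $\xi$ has density $\varphi\in\mathcal P_k$, then (2) and Lemma 10(ii) give
$$0\le12\,\mathbb E\,h_\xi''(T)=\mathbb E\,g_\xi^{(4)}(\sqrt T\omega^{(1)})=\tilde g_\xi^{(4)}(0)=\int M_k\tilde g\;\Delta^2\varphi.$$
Thus $M_k\tilde g$ is bisubharmonic. It is $o(\Lambda_k)$, since $T$ is bounded. By Lemma 12 and Lemma 10(i) with zero noise, $\tilde g(\sqrt t)$ is affine.

However, $\sqrt T\omega$ is spherical in $\mathbb R^5$. By Theorem 5 in dimension five, $\tilde g(\sqrt t)$ is strictly convex. This contradiction proves the claim.

Use this noise law for all points. Lemma 8 applied to $-g$ gives part 1.

The function $\sum_jH_j(t_j)$ is strictly concave, so it has a unique local maximum $t^*$ on the simplex. If $t_j^*=0<t_l^*$, then $H_j'(0)=H_l'(0)>H_l'(t_l^*)$, and moving mass from $l$ to $j$ increases the function. So $t^*$ is interior and has $2^k$ preimages on the sphere. For $L$ and $L_{\rm rw}$ we have $H_j(t)=w_jh_\xi(t/w_j)$, and Jensen's inequality gives $t_j^*=w_j$. This proves part 2.

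For the last assertion, take
$$g(t)=(-1)^{k+1}\operatorname{Re}\big[(1-\mathrm it)^{4-k}\log(1-\mathrm it)\big].$$
For $k=4$ this is $-\frac12\log(1+t^2)$. For $k=3$ it is $\frac12\log(1+t^2)-t\arctan t$. For $k=2$ it is $O(t^2\log t)$.

In each case $g^{(4)}(t)$ is a positive multiple of
$$\operatorname{Re}(1-\mathrm it)^{-k}=\frac1{(k-1)!}\int_0^\infty s^{k-1}e^{-s}\cos(st)\,ds.$$
By polar coordinates, $\Delta^2M_kg=M_k(g^{(4)})$ is a positive multiple of the Fourier transform of $e^{-\|v\|}$ on $\mathbb R^k$. That transform is a positive multiple of $(1+\|y\|^2)^{-(k+1)/2}$. So $g$ satisfies Theorem 5(c). ∎

The noise need not be much larger than the signal. For $k=3$ and smooth $g$,
$$\Delta^2M_3g(y)=g'''(\|y\|)/\|y\|.\tag{5}$$
For $g(t)=e^{-t^2}$ this is negative when $\|y\|^2>3/2$. Three equal clusters embedded by $L$ have $r_i=\sqrt3$, and $3-\sqrt3>\sqrt{3/2}$. By (3), noise uniform on the sphere of radius $3$ already reverses the convexity.

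### 4.2 The Standard Contrasts

**Proposition 13.** *The contrasts proposed in [11] are stable in exactly the following dimensions.*

| Contrast | Stable if and only if |
|---|---|
| $\lvert t\rvert^p$, $p>2$ | $k\ge2$ |
| $-\log\cosh t$ | $k\ge3$ |
| $-\lvert t\rvert$ | $k\ge4$ |
| $e^{-t^2}$ and $-1/(1+e^{-\lvert t\rvert})$ | $k\ge5$ |

Here $\log\cosh$ is given the sign that makes it admissible.

*Proof.* By Corollary 11, it suffices to check each threshold and the dimension below it.

The spherical average of $|t|^p$ is a positive multiple of $\|y\|^p$. In $\mathbb R^2$ we have $\Delta^2\|y\|^p=p^2(p-2)^2\|y\|^{p-4}$ for $p>2$. In $\mathbb R^4$ we have $\Delta^2(-\|y\|)=3\|y\|^{-3}$. Both identities hold as distributions, because the degrees of homogeneity exceed minus the dimension. Together with Example 2, this proves the first and third rows.

For $g=-\log\cosh$, we have $g'''=2\tanh/\cosh^2>0$ on $(0,\infty)$. So (5) gives stability for $k=3$, while Theorem 6 excludes $k=2$.

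The last two contrasts are bounded and admissible, so Theorems 5 and 6 apply. ∎

## 5 Basis Recovery From a Finite Sample

For $k\ge5$, each point contributes a convex term to (1), however large its noise. It is therefore enough for a small fraction of each cluster to have moderate noise.

### 5.1 The Algorithm

Rescale the data so that all $r_i\le1$, and take $g(t)=e^{-t^2}$. Write $F=F_g$ and $\widehat F=\widehat F_g$. Let $\kappa>0$ satisfy
$$\frac1n\sum_{i\in S_j}r_i^4\,\Pr\big(\|\xi_i\|\le\sqrt k\big)\ge\kappa\qquad\text{for every }j.$$
For example, take a Laplacian embedding with a common noise law, and divide the data by any $B\ge\max r_i$. By Cauchy–Schwarz one may take $\kappa=B^{-4}\Pr(\|\xi\|\le B\sqrt k)$, where $\xi$ is the noise before rescaling.

With heavy tails, the derivatives of $\widehat F$ need not concentrate, so we use only its values. The algorithm is a second-order local search with deflation, in the spirit of [1, 3]. It has one extra move, a quarter turn, which uses hidden convexity to leave nearly flat maxima.

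**Algorithm 1** (step size $s$). For $l=1,\dots,k$:

1. Let $W=\operatorname{span}(\hat z_1,\dots,\hat z_{l-1})^\perp$, and pick a unit vector $u\in W$. If $l=k$, go to step 4.
2. Estimate the gradient $b$ and the Hessian $A$ of $F$ on $\mathbb S^{k-1}\cap W$ at $u$. Use central differences of $\widehat F$ along great circles with spacing $s/k$, and polarization for the off-diagonal entries. Let $v$ be a unit top eigenvector of $A$.
3. Evaluate $\widehat F$ at $v$, at $u\cos s\pm v\sin s$, and, if $b\ne0$, at $u\cos s+(b/\|b\|)\sin s$. If the best value exceeds $\widehat F(u)+s^3$, move $u$ to that point and return to step 2.
4. Set $\hat z_l=u$.

**Theorem 14.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge5$ and $\delta,\eta\in(0,1)$, and put $s=c\kappa^8\delta/k^3$. Suppose that*
$$n\ge C(k/s)^6\big(k+\log(1/\eta)\big).$$
*With probability at least $1-\eta$, Algorithm 1 returns vectors within distance $\delta$ of $z_1,\dots,z_k$, up to signs and order. It uses $O(k^3s^{-3})$ evaluations of $\widehat F$.*

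The bounds are polynomial in $k$, $1/\kappa$ and $1/\delta$. The exponents are large, and we have not optimized them.

### 5.2 Proof of Theorem 14

Below, $C$ denotes absolute constants that do not depend on $c$.

**The expected objective.** Condition on $\|\xi_i\|$ and apply (4) to the vector $\xi_i'$ of its first five coordinates. This gives $h_{\xi_i}''(t)=\mathbb E\exp(-\|\xi_i'+\sqrt t\omega\|^2)$.

When $\|\xi_i\|\le\sqrt k$ and $t\le1$, the squared norm in the exponent has conditional mean at most $6$. Jensen's inequality, together with $|g''|\le2$, gives
$$\mu:=e^{-6}\kappa\le H_j''\le1,\qquad|H_j'|\le1\qquad\text{on }[0,1].$$

Formula (1) extends $F$ to $\mathbb R^k$ as the average of the functions $g_{\xi_i}(u\cdot x_i)$. The first three derivatives of this extension are bounded by $C$ in operator norm. Hence composing $F$ with an orthogonal map $Q$ changes its values, gradients and Hessians on the sphere by at most $C\|Q-I\|$.

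With $\lambda=\sum_iu_i^2H_i'(u_i^2)$, the spherical gradient and Hessian at $u$ are
$$(\operatorname{grad}F)_i=2\big(H_i'(u_i^2)-\lambda\big)u_i,$$
$$\operatorname{Hess}_u(w)=\sum_i\big[2(H_i'(u_i^2)-\lambda)+4u_i^2H_i''(u_i^2)\big]w_i^2\qquad(w\perp u).$$

**The stopping point.** Write $e^{-a^2}=\int_0^1\mathbf 1\{a^2\le-\log q\}\,dq$. The indicator of a slab is a difference of two indicators of halfspaces. By Fact 17, $\sup|\widehat F-F|\le(s/k)^3$ with probability at least $1-\eta$. We work on this event.

Each finite difference has error $O(s/k)$, so $b$ and $A$ have error $O(s)$ in norm. Since $0\le\widehat F\le1$, each round makes at most $s^{-3}$ moves. This gives the evaluation count.

When a round stops, every candidate $u'$ has $F(u')\le F(u)+3s^3$. Apply Taylor's formula to the gradient step and to the sum of the two steps along $\pm v$. For $\tau:=Cs$ we obtain
$$\|P_W\operatorname{grad}F(u)\|\le\tau,\qquad\lambda_{\max}\le\tau,\qquad\operatorname{Hess}_u(v)\ge\lambda_{\max}-\tau,\qquad F(v)\le F(u)+\tau.\tag{6}$$
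Here $P_W$ is the orthogonal projection onto $W$, and $\lambda_{\max}$ is the top eigenvalue of the Hessian on $W\cap u^\perp$.

**The induction.** Put $\beta=24\tau/\mu$ and $\alpha=\sqrt\tau$. We show that, after relabeling and changing signs of the $z_j$, each $\hat z_l$ is within $\delta$ of $z_l$, and its projection onto $\operatorname{span}(z_{l+1},\dots,z_k)$ has norm at most $\beta$.

Assume this for the earlier rounds, and let $W_0=\operatorname{span}(z_l,\dots,z_k)$. The spaces $W$ and $W_0$ have equal dimension, so for small $c$,
$$\|P_W-P_{W_0}\|=\|P_{W_0}P_{W^\perp}\|\le\sqrt k\,\beta\le\alpha/2.$$
Also $4\sqrt k\beta\le\delta$, which settles the case $l=k$.

Let $l<k$. The space $W$ is the graph of a linear map $K:W_0\to W_0^\perp$ with $\|K\|\le\alpha$. There is also an orthogonal $Q$ with $QW_0=W$ and $\|Q-I\|\le C\alpha$.

*Step 1: $u$ is near a basis vector.* Let $u^0=Q^{-1}u$. On $\mathbb S^{k-1}\cap W_0$, the gradient norm and the top Hessian eigenvalue at $u^0$ are at most $C\alpha$.

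Let $\gamma$ be the second largest of the $|u_i^0|$. If $\gamma>0$, test the Hessian on a unit tangent vector supported on the two largest coordinates. The gradient and Hessian formulas give $C\alpha\ge4\mu\gamma^2-C\alpha/\gamma$, so $\gamma^3\le C\alpha/\mu$.

After relabeling the remaining basis vectors and choosing a sign,
$$\|u-z_l\|\le\zeta:=C\sqrt k\,(\alpha/\mu)^{1/3}\le Cc^{1/6}\mu.$$

*Step 2: that basis vector is a nondegenerate maximum in $W_0$.* We claim that
$$H_l'(1)-H_i'(0)\ge\mu/4\qquad\text{for all }i>l.\tag{7}$$
Otherwise $\operatorname{Hess}_{z_l}(z_i)>-\mu/2$ for some $i>l$. Choose an orthogonal $Q'$ with $Q'W_0=W$, $Q'z_l=u$ and $\|Q'-I\|\le C\zeta$. By (6), the unit vector $v^0=Q'^{-1}v\in W_0\cap z_l^\perp$ satisfies $\operatorname{Hess}_{z_l}(v^0)\ge-\mu/2-C\zeta$.

In the simplex, the segment from the image of $z_l$ to that of $v^0$ has length at least $1$. Parametrized by $[0,1]$, it gives $\sum_jH_j$ the initial derivative $\frac12\operatorname{Hess}_{z_l}(v^0)$. Strong convexity yields
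$$F(v^0)\ge F(z_l)+\tfrac12\operatorname{Hess}_{z_l}(v^0)+\tfrac\mu2.$$
Hence $F(v)\ge F(u)+\mu/4-C\zeta$. For small $c$ this contradicts (6), and (7) follows.

*Step 3: errors do not accumulate.* By (7) and Step 1, $\lambda-H_i'(u_i^2)\ge\mu/8$ for $i>l$. Let $p$ be the projection of $u$ onto $\operatorname{span}(z_{l+1},\dots,z_k)$. By (6), the inner product of the gradient with $p+Kp\in W$ has absolute value at most $2\tau\|p\|$.

The coordinates $i>l$ contribute at most $-\frac\mu4\|p\|^2$ to this inner product. Coordinate $l$ contributes nothing. The coordinates $i<l$ contribute at most $4\|P_{W_0^\perp}u\|\,\|Kp\|\le4\tau\|p\|$ in absolute value.

Therefore $\|p\|\le24\tau/\mu=\beta$. Finally,
$$\|u-z_l\|\le2\big(\|p\|+\|P_{W_0^\perp}u\|\big)\le4\sqrt k\,\beta\le\delta,$$
which completes the induction. ∎

## 6 Basis Recovery With a Perturbed Laplacian

So far the noise was added to the embedded points. We now perturb the Laplacian itself, in the Gaussian analogue of a block model.

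Fix $k\ge2$ and $0<\sigma<1$. Consider a disjoint union of complete graphs with loops on sets $S_1,\dots,S_k$, where $|S_j|/n\to w_j>0$. Let $U$ have columns $|S_j|^{-1/2}\mathbf 1_{S_j}$. Then $L_{\rm sym}=I-P$ with $P=UU^T$.

Let $N$ be drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. Let the columns of $\widetilde U$ be orthonormal eigenvectors for the bottom $k$ eigenvalues of $L_{\rm sym}-\sigma N$. The embedded points $\tilde x_i$ are the rows of $\sqrt n\,\widetilde U$.

The perturbation has norm tending to $2\sigma$, which exceeds the spectral gap when $\sigma>1/2$. At $\sigma=1$, the $k$ bottom eigenvalues merge with the rest of the spectrum [4].

**Theorem 15.** *Let $g$ be admissible and Lipschitz. Obtain $\hat u_1,\dots,\hat u_k$ by deflation of $\frac1n\sum_ig(u\cdot\tilde x_i)$, taking a global maximizer at each step. Then, up to signs and order,*
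$$U^T\widetilde U\hat u_j\longrightarrow\sqrt{1-\sigma^2}\;e_j\quad\text{in probability},\qquad j=1,\dots,k,$$
*where $e_j$ is the $j$th standard basis vector. No unit vector in the range of $\widetilde U$ has asymptotically larger inner product with a column of $U$.*

Thus each recovered vector has the best available correlation with one cluster, and vanishing correlation with all the others. The Gaussian description of the eigenvectors in the proof is standard. Corollary 11 supplies the conclusion that this noise causes no bias.

*Proof.* The range of $\widetilde U$ is the top $k$-dimensional eigenspace of $P+\sigma N$. For a unit vector $v$ in it, and eigenvalues in decreasing order,
$$\lambda_1(bP+\sigma N)\ge\lambda_k(P+\sigma N)+(b-1)\|Pv\|^2.$$
Apply Fact 18, and let $b$ tend to $1$ from both sides. This gives $\|Pv\|^2\to1-\sigma^2$ uniformly in $v$, which proves the last assertion.

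The theorem is unaffected by multiplying $\widetilde U$ on the right by an orthogonal matrix. With probability tending to one, there is a unique such choice that makes $U^T\widetilde U$ symmetric positive definite. With this choice, $U^T\widetilde U\to\sqrt{1-\sigma^2}\,I$. The polar decomposition $(I-P)\widetilde U=V\Sigma$ then has $\Sigma\to\sigma I$.

Conjugating $N$ by an orthogonal map $R$ that fixes the range of $P$ pointwise preserves its law and replaces $V$ by $RV$. So $V$ is a uniformly distributed orthonormal frame in $\ker P$. We may realize it as the polar factor of $(I-P)\Gamma$, where $\Gamma$ is an $n\times k$ standard Gaussian matrix. Since $\Gamma^T\Gamma/n\to I$ and $\mathbb E\|P\Gamma\|_F^2=k^2$,
$$\big\|\widetilde U-\sqrt{1-\sigma^2}\,U-\sigma\Gamma/\sqrt n\big\|_F\to0\quad\text{in probability}.$$

The Lipschitz property, the law of large numbers and a finite net of the sphere now show that the objective converges uniformly in probability to
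$$F(u)=\sum_jw_j\,\mathbb E\,g\Big(\sqrt{(1-\sigma^2)/w_j}\;u_j+\sigma\gamma\Big),\qquad\gamma\sim N(0,1).$$
By the proof of Corollary 11, each summand is strictly convex in $u_j^2$. Hence every deflation of $F$ returns $e_1,\dots,e_k$ up to signs and order.

Along any subsequence on which the objectives converge uniformly almost surely, each limit point of $(\hat u_1,\dots,\hat u_k)$ is a deflation of $F$. This holds because the successive constraint spheres converge as well. Together with $U^T\widetilde U\to\sqrt{1-\sigma^2}\,I$, this proves the theorem. ∎

## Appendix: Facts Used in the Proofs

The first fact is the distributional characterization of convexity.

**Fact 16.** A continuous function $f$ on $[0,\infty)$ is strictly convex if and only if $\int f\chi''>0$ for all $\chi\in\mathcal Q$. It is affine if and only if all these integrals vanish.

The second is the Vapnik–Chervonenkis bound. Its proof by symmetrization, chaining and bounded differences [5, Chapters 6, 11 and 13] uses independence but not identical distribution.

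**Fact 17.** Let $y_1,\dots,y_n$ be independent random vectors in $\mathbb R^k$. With probability at least $1-\eta$, every open or closed halfspace $H$ satisfies
$$\Big|\frac1n\sum_i\big(\mathbf 1\{y_i\in H\}-\Pr(y_i\in H)\big)\Big|\le C\sqrt{\frac{k+\log(1/\eta)}n}.$$

The third is from [4, Theorem 2.1 and Section 3.1].

**Fact 18.** Let $N$ be as in Section 6, let $P$ be a deterministic orthogonal projection of fixed rank $k$, and let $b>\sigma>0$. Each of the $k$ largest eigenvalues of $bP+\sigma N$ converges almost surely to $b+\sigma^2/b$.
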